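# Lock-in of stochastic approximation with iterate-dependent Markov noise: the exact order of the burn-in in terms of mixing time and kernel smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock-in estimates for stochastic approximation with iterate-dependent Markov noise apply only after a sufficiently large number of iterations. We determine this number up to constants. We take the worst case over Lipschitz recursions whose frozen chains mix in $\tau$ steps and whose kernel has smoothness $r$ in the iterate, measured in total variation. The critical step size is $\tau^{-1-1/r}$ for $r<2$, $\tau^{-3/2}(\log\tau)^{-1/2}$ for $r=2$, and $\tau^{-3/2}$ for $r>2$. Below it, lock-in holds with high probability. Above it, for step sizes such as $n^{-k}$ and every Lipschitz o.d.e. with a linearly stable equilibrium outside the given attractor, we construct finite-state noise that leaves the o.d.e. unchanged and sends the iterates to that equilibrium. The reciprocal of the critical step size is also the order of the sample complexity of stochastic fixed point iteration at a fixed small accuracy, optimized over deterministic non-increasing step sizes. Thus Lipschitz kernels cost $\tau^2$, three bounded derivatives reduce the cost to $\tau^{3/2}$, and analyticity reduces it no further.

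## I. Introduction

A stochastic approximation algorithm with iterate-dependent Markov noise is a recursion in $\mathbb R^d$ of the form

$$\theta_{n+1}=\theta_n+a(n)\,[f(\theta_n,Y_n)+M_{n+1}],\tag{1}$$

where $\{M_n\}$ is a martingale difference sequence and $P(Y_{n+1}\in\cdot\mid\mathcal F_n)=\Pi_{\theta_n}(Y_n;\cdot)$. Let $\Gamma_\theta$ be the invariant law of the *frozen chain* $\Pi_\theta$. The associated o.d.e. is

$$\dot\theta=h(\theta),\qquad h(\theta)=\int f(\theta,y)\,\Gamma_\theta(dy).\tag{2}$$

Let $H$ be an attractor of (2), and $B$ a neighbourhood of $H$ that is relatively compact in its domain of attraction. The *lock-in probability* $P(\theta_n\to H\mid\theta_{n_0}\in B)$ was studied for martingale noise in [2]–[4]. Karmakar and Bhatnagar [1] treated (1) by the Poisson equation method of [5]. For sufficiently large $n_0$ they obtained the lower bound $1-O(e^{-c/s(n_0)})$, where $s(n)=\sum_{i\ge n}a(i)^2$, and deduced a sample complexity estimate.

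This bound has the same form as for martingale noise. The cost of the Markov noise is hidden in $c$ and in the *burn-in* $n_0$. Suppose that the frozen chains mix in $\tau$ steps. If the noise does not depend on the iterate, step sizes of order $1/\tau$ are small enough [6], [7]. If it does, the standard comparison with a frozen chain needs step sizes of order $1/\tau^2$ [8], [9]. The estimate of [1] needs $s(n_0)$ itself to be of order $1/\tau^2$.

We find how far this can be improved. Put

$$\delta_r(\tau)=\begin{cases}\tau^{-1/r},&0<r<2,\\ (\tau\log(e\tau))^{-1/2},&r=2,\\ \tau^{-1/2},&2<r\le3,\end{cases}\qquad a_r(\tau)=\frac{\delta_r(\tau)}{\tau}.$$

Under the Lipschitz, mixing and smoothness assumptions of Section II, we prove the following.

1. If $a(n_0)\le c\,a_r(\tau)$, lock-in fails with probability at most $C(1+\tau s(n_0))e^{-c/(\tau a(n_0))}$ (Theorem III.5).
2. Suppose $1/a(n)$ has bounded increments and (2) has a linearly stable equilibrium $p\notin H$. If $C a_r(\tau)\le a(n_0)\le c$, there is an admissible finite-state noise with the same o.d.e. for which $\theta_n\to p$ with probability close to one (Theorem IV.3).
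3. At a fixed small accuracy and error probability, the worst-case sample complexity of stochastic fixed point iteration, under the best deterministic non-increasing step sizes, has order $1/a_r(\tau)$ (Theorem V.1).

The threshold has a statistical meaning. In one mixing time the noise can move the iterate by about $\tau a(n)$. In the same time it can locate the iterate to within $\delta_r(\tau)$, and no better. Once it can detect its own effect on the iterate, it can behave differently from every frozen chain. The exponent stops improving at $r=2$ because a smooth family of *non-negative* measures is automatically regular in the Hellinger distance.

Section II gives the assumptions. Sections III and IV prove the lock-in estimate and its converse, and compare them with earlier work. Section V treats sample complexity.

## II. The Problem and Assumptions

The process $\{Y_n\}$ takes values in a Polish space, and $f$ and $\Pi$ are jointly measurable. We write $\|\mu\|_1$ for the total mass of $|\mu|$, and $t(n)=\sum_{i<n}a(i)$. Fix $K\ge1$, $r\in(0,3]$ and an integer $\tau\ge1$.

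**(A1)** The maps $f(\cdot,y)$ and $h$ are $K$-Lipschitz. Also $\|f(\theta,y)\|\le K(1+\|\theta\|)$ and $\|M_{n+1}\|\le K(1+\|\theta_n\|)$.

**(A2)** The step sizes are deterministic, non-increasing and in $(0,1]$, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

**(A3)** For all $\theta,y,y'$, we have $\|\Pi_\theta^\tau(y;\cdot)-\Pi_\theta^\tau(y';\cdot)\|_1\le1$.

**(A4)** For all $\theta,u,y$,
$$\|(\Pi_{\theta+3u}-3\Pi_{\theta+2u}+3\Pi_{\theta+u}-\Pi_\theta)(y;\cdot)\|_1\le K\|u\|^r .$$

By (A3), the invariant law $\Gamma_\theta$ exists, is unique, and satisfies

$$\sum_{l\ge0}\|\Pi^l_\theta(y;\cdot)-\Gamma_\theta\|_1\le\sum_{l\geq 0} 2\cdot2^{-\lfloor l/\tau\rfloor}=4\tau.\tag{3}$$

*Remark 1.* Assumption (A4) holds if the kernel is $r$-Hölder in $\theta$ ($r\le1$), has an $(r-1)$-Hölder derivative ($1<r\le2$), or has an $(r-2)$-Hölder second derivative ($2<r\le3$). Our examples lie in these classical classes. We assume no lower bound on transition probabilities and no bound on a score function.

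Throughout, $H$ is a compact asymptotically stable invariant set of (2). The set $B\supset H$ is open, and $\bar B$ is a compact subset of the domain of attraction. Hence the forward orbit of $\bar B$ is bounded and approaches $H$ uniformly.

The constants $c,C>0$ may change from line to line. They never depend on $\tau$, on $n_0$, or on the state space.

If $D$ is bounded, $\theta_i\in D$ and $b\,a(i)\le1$, then (A1) and Gronwall's inequality give

$$\|\theta_l-\theta_i\|\le C\,b\,a(i),\qquad i\le l\le i+2b.\tag{4}$$

## III. Lock-in Probability Calculation below the Critical Step Size

For probability measures with densities $p,q$, let $d_{\rm H}^2=\int(\sqrt p-\sqrt q)^2$. This quantity is convex in each argument, and $\|p-q\|_1\le2d_{\rm H}$.

For $0<x\le1$, let $\varphi_r(x)$ equal $x^r$, $x^2\log(e/x)$ or $x^2$, according as $r<2$, $r=2$ or $r>2$. It is increasing, and substitution gives

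$$\tau\,\varphi_r(\lambda\delta_r(\tau))\le\varphi_r(\lambda),\qquad 0<\lambda\le1.\tag{5}$$

**Lemma III.1.** *Under (A4), for $\|u\|\le1$,*
$$d_{\rm H}^2\big(\Pi_\theta(y;\cdot),\Pi_{\theta+u}(y;\cdot)\big)\le C\varphi_r(\|u\|),$$
*where $C$ depends only on $K$ and $r$.*

*Proof.* Let $p_k$, $k\in\mathbb Z$, be densities of $\Pi_{\theta+ku}(y;\cdot)$ with respect to a common measure. Put
$$e_j=4^{-j}(p_{2^{j+1}}-2p_{2^j}+p_0),\qquad e^*=\sup_{j\ge0}|e_j|.$$
Telescoping gives
$$2^{-J}(p_{2^J}-p_0)=p_1-p_0+\sum_{j<J}2^{j-1}e_j .$$
Since $p_{2^J}\ge0$, it follows that $p_0-p_1\le2^{-J}p_0+2^{J-1}e^*$.

At a point where $w=p_0-p_1>0$, choose $J$ with $2p_0/w\le2^J<4p_0/w$. Then $w/2\le2p_0e^*/w$, so
$$(\sqrt{p_0}-\sqrt{p_1})^2\le w^2/p_0\le4e^*.$$

We next bound $\int e^*$. Since $\int|e_j|\le4^{1-j}$, we have $e_j\to0$ almost everywhere. Thus $e^*\le\sum_j|e_{j+1}-e_j|$. If $S$ shifts the index of $p$ by $2^j$, then
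$$e_{j+1}-e_j=4^{-j-1}\big[(S^2-1)^2-4(S-1)^2\big]p_0=4^{-j-1}(S+3)(S-1)^3p_0 .$$
By (A4), its $L^1$ norm is at most $4^{-j}\min(8,K2^{jr}\|u\|^r)$.

The set $\{p_1>p_0\}$ is handled by replacing $p_k$ with $p_{1-k}$. Altogether,
$$d_{\rm H}^2\le8\sum_{j\ge0}4^{-j}\min(8,K2^{jr}\|u\|^r).$$
Splitting the sum at $2^j=1/\|u\|$ gives the claim. ∎

For a vector field $g$ and a block length $b$, define
$$\beta_i=\frac1b\sum_{l=i}^{i+b-1}\big[f(\theta_l,Y_l)-g(\theta_l)\big].$$
We say that $\mathrm{Av}(g,D,b,\eta)$ *holds at $i$* if $\|E[\beta_i\mid\mathcal F_i]\|\le\eta$ a.s. on $\{\theta_i\in D\}$. Here $D$ is always a bounded Borel set. In Section IV we use this property with $g\ne h$.

**Lemma III.2.** *Assume (A1)–(A4). Given $D$ and $\eta>0$, there are an integer $J$ and $c>0$, depending only on $K,r,D,\eta$, such that $\mathrm{Av}(h,D,J\tau,\eta)$ holds at every $i$ with $a(i)\le c\,a_r(\tau)$.*

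*Proof.* Let $b=J\tau$, and condition on $\mathcal F_i$ with $\theta_i\in D$. By (4), the iterates in the block stay within $x=\lambda\delta_r(\tau)$ of $\theta_i$, where $\lambda=CJc$. Replacing each $\theta_l$ by $\theta_i$ changes $\beta_i$ by at most $2Kx$.

Given also $Y_{i+1},\dots,Y_l$, the law of $Y_{l+1}$ is a mixture of laws $\Pi_\theta(Y_l;\cdot)$ with $\|\theta-\theta_i\|\le x$. By convexity and Lemma III.1, its squared Hellinger distance from $\Pi_{\theta_i}(Y_l;\cdot)$ is at most $C\varphi_r(x)$.

Now integrate the affinity $\int\sqrt{pq}=1-d_{\rm H}^2/2$ one coordinate at a time, starting with the last. The affinity between the law of the noise block and that of the frozen chain is at least $(1-C\varphi_r(x)/2)^b$. Their squared Hellinger distance is therefore at most $Cb\varphi_r(x)$. By (5), this is at most $CJ\varphi_r(\lambda)$.

For the frozen chain, (3) bounds the mean of the block average by $C/J$. Hence
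$$\|E[\beta_i\mid\mathcal F_i]\|\le C\Big(J^{-1}+\lambda+\sqrt{J\varphi_r(\lambda)}\Big).$$
Choose $J$ large and then $c$ small. ∎

**Lemma III.3.** *Assume (A1) and (A2). Let $g$ be $K$-Lipschitz with $\|g(0)\|\le K$, and let $\Phi$ be its flow. Given $D$, $T\ge1$ and $\delta>0$, there are $\eta,c>0$, depending only on $K,d,D,T,\delta$, with the following property.*

*Suppose $t(n')-t(n)\le T+1$, $b\,a(n)\le c$, and $\mathrm{Av}(g,D,b,\eta)$ holds at all $i\in[n,n'-b]$. Then, on the event that $D$ contains the closed $\delta$-neighbourhood of $\Phi_{[0,T+1]}(\theta_n)$,*
$$P\Big(\max_{n\le l\le n'}\|\theta_l-\Phi_{t(l)-t(n)}(\theta_n)\|>\delta\ \Big|\ \mathcal F_n\Big)\le4d\,e^{-c/(b\,a(n))}.$$

*Proof.* Let $i_j=n+jb$ run over the starting points of the complete blocks in $[n,n')$. By monotonicity, $\sum_jb\,a(i_j)\le T+2$. Consider the martingales
$$\sum_j b\,a(i_j)\big(\beta_{i_j}-E[\beta_{i_j}\mid\mathcal F_{i_j}]\big)1_{\{\theta_{i_j}\in D\}},\qquad\sum_la(l)M_{l+1}1_{\{\theta_l\in D\}}.$$
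Their increments have deterministic bounds whose squares sum to at most $Cb\,a(n)$. By the maximal Azuma–Hoeffding inequality, both stay within $\eta$ of zero, except with probability $4d\exp(-\eta^2/(Cb\,a(n)))$.

Outside this exceptional event, suppose $\theta_n,\dots,\theta_{l-1}\in D$. Then for every $l'\le l$,
$$\Big\|\sum_{i=n}^{l'-1}a(i)\big[f(\theta_i,Y_i)+M_{i+1}-g(\theta_i)\big]\Big\|\le(T+4)\eta+Cb\,a(n).$$
The last term covers one incomplete block and the replacement of $a(i)$ by $a(i_j)$ within blocks, whose cost telescopes.

Gronwall's inequality now gives $\|\theta_l-\Phi_{t(l)-t(n)}(\theta_n)\|\le C(\eta+b\,a(n))$. This is at most $\delta$ for small $\eta$ and $c$. Thus $\theta_l\in D$, and induction completes the proof. ∎

**Lemma III.4.** *Assume (A1)–(A4). Let $D$ be a bounded neighbourhood of the closure of the forward orbit of $\bar B$. There are $\eta,c,C>0$, depending only on $h,H,B,D,K$, with the following property. If $b\,a(n_0)\le c$ and $\mathrm{Av}(h,D,b,\eta)$ holds at all $i\ge n_0$, then on $\{\theta_{n_0}\in B\}$,*
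$$P(\theta_n\to H\mid\mathcal F_{n_0})\ge1-C(1+b\,s(n_0))\,e^{-c/(b\,a(n_0))}.$$

*Proof.* Choose $\delta$ so that $B$ contains the closed $2\delta$-neighbourhood of $H$, and $D$ contains the closed $\delta$-neighbourhood of the forward orbit. Choose $T\ge1$ so that $\Phi_t(\bar B)$ is within $\delta$ of $H$ for $t\ge T$. Set $n_{j+1}=\min\{n:t(n)\ge t(n_j)+T\}$.

By Lemma III.3, $\theta_{n_j}\in B$ for every $j$, except with probability $4d\sum_je^{-c/(b\,a(n_j))}$. Since $a(n_{j+1})\le\sum_{n_j\le n<n_{j+1}}a(n)^2$, we have
$$\sum_ja(n_j)\le a(n_0)+s(n_0).$$
Together with $e^{-c/x}\le(2x/c)e^{-c/(2x)}$, this bounds the exceptional probability as claimed.

It remains to prove convergence when $\theta_{n_j}\in B$ for all $j$. For each $\delta'<\delta$, Lemma III.2 supplies a block length for which Lemma III.3 applies, with tolerance $\delta'$, on all sufficiently late windows $[n_j,n_{j+1}]$. The failure probabilities are again summable. By Borel–Cantelli, the tracking errors on these windows tend to zero a.s. on the event considered.

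The flow is Lipschitz over bounded times, so the same holds over any fixed number of consecutive windows. Since $H$ attracts $\bar B$ uniformly, $\theta_n\to H$. ∎

**Theorem III.5.** *Assume (A1)–(A4). There are $c,C>0$, depending only on $h,H,B,K,r$, such that if $a(n_0)\le c\,a_r(\tau)$, then on $\{\theta_{n_0}\in B\}$,*
$$P(\theta_n\to H\mid\mathcal F_{n_0})\ge1-C\big(1+\tau s(n_0)\big)\exp\Big(-\frac{c}{\tau a(n_0)}\Big).$$

*Proof.* Let $D$ be the 1-neighbourhood of the forward orbit of $\bar B$. Take $\eta$ from Lemma III.4 and $b=J\tau$ from Lemma III.2. Since $b\,a(n_0)\le Jc$, both lemmas apply when $c$ is small. ∎

*Remark 2.* If the kernel does not depend on $\theta$, the Hellinger term in Lemma III.2 vanishes. That lemma and the theorem then hold with $1/\tau$ in place of $a_r(\tau)$.

## IV. Failure of Lock-in above the Critical Step Size

### A. A noise that tests whether the iterate responds

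We first need observations that locate a real parameter to precision $\delta_r(m)$ in $m$ trials. The next lemma is proved in the Appendix.

**Lemma IV.1.** *Fix $r\in(0,3]$ and $R\ge1$. For every $m\ge2$ there are a random variable $U$, a map $\zeta(x,U)$ with values in a fixed finite set of reals, and a statistic $\Lambda$ of $m$ such values, with the following properties.*

1. *The map $\zeta$ is non-decreasing in $x$, and $\Lambda$ is non-decreasing in each argument.*
2. *The laws $Q_x$ of $\zeta(x,U)$ satisfy (A4) with a constant depending only on $r$ and $R$. For $r>2$, $Q_x$ is Bernoulli with mean $(1+e^{-x})^{-1}$.*
3. *For each $\varepsilon>0$ there is $A=A(\varepsilon,r,R)$ such that the following holds for all large $m$. If $x,x'\in[-R,R]$ and $x'-x\ge A\delta_r(m)$, then independent samples $Z\sim Q_x^{\otimes m}$ and $Z'\sim Q_{x'}^{\otimes m}$ satisfy $P(\Lambda(Z')>\Lambda(Z))\ge1-\varepsilon$.*

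A state of the *probing chain* consists of a counter $j\in\{0,\dots,5m\}$ and the observations recorded in the current cycle. At $j=0$ the record is empty. The counter then moves to $1$ with probability $1/m$, and otherwise stays at $0$. From $1$ it increases by one at each step. From $5m$ it returns to $0$, and the record is erased.

Observations are recorded on leaving a state. Each equals $\zeta(\theta^{(1)},U)$, where $\theta^{(1)}$ is the first coordinate of the current iterate and $U$ is a fresh independent copy. The table specifies the recording and two functions $\chi,\sigma$ of the state.

| Counter | Recording | $\chi$ | $\sigma$ |
|---|---|---|---|
| $j=0$ | none | $0$ | $0$ |
| $1\le j\le m$ | sample $Z$ | $0$ | $0$ |
| $m<j\le2m$ | none | $+1$ | $0$ |
| $2m<j\le3m$ | sample $Z'$ | $0$ | $0$ |
| $3m<j\le4m$ | none | $-1$ | $0$ |
| $4m<j\le5m$ | none | $0$ | $\operatorname{sign}(\Lambda(Z')-\Lambda(Z))$ |

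Here $\operatorname{sign}0=0$. The state space is finite, and the chain has the following properties.

- Each row of the kernel is either constant in $\theta$ or a fixed image of $Q_{\theta^{(1)}}$. So (A4) holds uniformly in $m$.
- From any state, the chain is at $j=0$ after $5m$ steps with probability at least $(1-1/m)^{5m}\ge4^{-5}$. Since $(1-4^{-5})^{1000}<1/2$, (A3) holds for every $\tau\ge5000m$.
- The counter is itself a Markov chain, with transitions free of $\theta$. Its stationary probability of $\{j>4m\}$ is $1/6$.
- The sum of $\chi(Y_l)$ over any time interval has absolute value at most $m$.

When $\theta$ is frozen, $Z$ and $Z'$ are exchangeable. Consequently,

$$\Gamma_\theta(\chi)=\Gamma_\theta(\sigma)=0\qquad\text{for every }\theta.\tag{6}$$

We take $M_n=0$ and

$$f(\theta,y)=h(\theta)+\Theta\,\chi(y)\,\mathbf e+\sigma(y)\,v(\theta),\tag{7}$$

where $\Theta>0$, $\mathbf e$ is the first unit vector, and $v$ is Lipschitz. By (6), the mean field is exactly $h$, whatever $v$ is.

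**Lemma IV.2.** *Let $\varepsilon,A,m$ be as in Lemma IV.1(3). Condition on a history up to time $\nu$ at which the counter equals $1$, and put $\Delta=\Theta m\,a(\nu)/10$. Suppose that*
$$a(\nu+2m)\ge a(\nu)/2,\qquad\Delta\ge A\delta_r(m),\qquad|\theta^{(1)}_\nu|+2\Delta\le R,$$
*and that $\|h(\theta_l)\|\le\Theta/10$ a.s. for $\nu\le l<\nu+3m$. Then, with probability at least $1-\varepsilon$, $\sigma=1$ throughout the last phase of this cycle.*

*Proof.* While $Z$ is recorded, the first coordinate is at most $x=\theta_\nu^{(1)}+\Delta$. The second phase adds at least $5\Delta$, and over the first three phases $h$ subtracts at most $3\Delta$. So while $Z'$ is recorded, the first coordinate is at least $x'=\theta^{(1)}_\nu+2\Delta$.

Recompute the two samples with the same variables $U$ and the constant parameters $x$ and $x'$. By monotonicity, this can only decrease $\Lambda(Z')-\Lambda(Z)$. Now apply Lemma IV.1(3). ∎

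### B. Convergence to the wrong attractor

**Theorem IV.3.** *Let $h$ be a Lipschitz vector field, with $H$ and $B$ as in Section II. Suppose $h(p)=0$ for some $p\notin H$ at which $h$ has a Hurwitz Jacobian. Let $r\in(0,3]$, and let the step sizes satisfy (A2) and*
$$1/a(n+1)-1/a(n)\le\kappa\quad\text{for all }n.$$
*There are $K$, depending only on $h,p,B,r$, and $c,C>0$, depending also on the step sizes, with the following property.*

*Whenever $C a_r(\tau)\le a(n_0)\le c$, there is a recursion (1) with finite-state noise and mean field $h$ that satisfies (A1)–(A4), and for which*
$$P(\theta_n\to p\mid\theta_{n_0}=\theta,\ Y_{n_0}=y)\ge1-C\exp\big(-c\,a(n_0)^{-1/3}\big)$$
*for all $\theta\in B$ and all $y$. For $r>2$ the kernel is real analytic in $\theta$.*

*Proof.* We make the iterates follow a different o.d.e. until they are close to $p$.

*The second o.d.e.* There is an inner product for which
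$$\langle h(\theta),\theta-p\rangle_*\le-c\|\theta-p\|_*^2$$
on an ellipsoid centred at $p$. Let $\omega$ be a Lipschitz cutoff with values in $[0,1]$, supported in this ellipsoid and equal to $1$ on a smaller concentric ellipsoid $D'$. Put
$$g(\theta)=\omega(\theta)h(\theta)+(1-\omega(\theta))(p-\theta).$$
Then $g$ is Lipschitz, agrees with $h$ on $D'$, and has $p$ as a globally exponentially stable equilibrium.

Let $B'$ be a still smaller concentric open ellipsoid. Choose $\delta$ so that $B'$ contains the closed $2\delta$-ball about $p$. Choose $T\ge1$ so that the $g$-flow of $\bar B$ is within $\delta$ of $p$ from time $T$ on. Choose $R$ so that $D=\{\|\theta\|\le R-2\}$ contains the closed $\delta$-neighbourhood of the forward $g$-orbit of $\bar B$.

In (7), take
$$v=6(g-h),\qquad\Theta=10\Big(1+\sup_{\|\theta\|\le R}\|h(\theta)\|\Big).$$
These choices fix $K$ independently of $m$. We take it large enough that Lemma III.3 applies to $g$.

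*Choice of the constants.* Let $\eta$ be small enough for Lemma III.3 with $(g,D,T,\delta)$, and for Lemma III.4 with $(\{p\},B',D')$ in place of $(H,B,D)$. An integer $J\ge3$ and a number $\varepsilon>0$ will be fixed below in terms of $\eta$ and the data above. They determine $A$.

Put $C_1=10Ae^{\kappa(T+1)}/\Theta$. Let $m$ be the least integer with $C_1a_r(m)\le a(n_0)$, and let $b=Jm$. If $a(n_0)$ is small, then $m$ is large. Minimality gives $a(n_0)<C_1a_r(m-1)\le Cm^{-3/2}$, so

$$b\,a(n_0)\le C\,a(n_0)^{1/3}.\tag{8}$$

The ratio $a_r(m-1)/a_r(5000m)$ is bounded. Hence the hypothesis $a(n_0)\ge Ca_r(\tau)$, with $C$ large, forces $\tau\ge5000m$. So (A3) holds.

*The iterates follow $g$.* Let $n_1$ be the first index with $t(n_1)\ge t(n_0)+T$. The step-size condition gives $a(n+1)\ge a(n)e^{-\kappa a(n)}$. Therefore $a(\nu)\ge10Aa_r(m)/\Theta$ for $n_0\le\nu\le n_1$. By (8), we also have $a(\nu+2m)\ge a(\nu)/2$ when $a(n_0)$ is small.

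Take $n_0\le i\le n_1-b$ with $\theta_i\in D$. By (4) and (8), Lemma IV.2 applies to every cycle that starts in $[i,i+b)$. There are at most $J$ such cycles, and at most one further cycle is already in progress at time $i$.

Let $I_l$ indicate that the counter exceeds $4m$ at time $l$. With sums taken over the block,
$$E\Big[\sum_l|\sigma(Y_l)-I_l|\ \Big|\ \mathcal F_i\Big]\le2m+2\varepsilon b,\qquad\Big|E\Big[\sum_lI_l\ \Big|\ \mathcal F_i\Big]-\frac b6\Big|\le Cm.$$
The second bound is (3) for the counter. Since
$$f-g=\Theta\chi\,\mathbf e+(6\sigma-1)(g-h),$$
these bounds and (4) give
$$\|E[\beta_i\mid\mathcal F_i]\|\le C\big(J^{-1}+\varepsilon+b\,a(n_0)\big),$$
with $C$ independent of $J$ and $\varepsilon$. Fix $J$ large and $\varepsilon$ small, and then require $a(n_0)$ to be small. This gives $\mathrm{Av}(g,D,b,\eta)$ at $i$. By Lemma III.3, $\theta_{n_1}\in B'$ except with probability $4d\,e^{-c/(b\,a(n_0))}$.

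*The iterates lock in to $p$.* On $D'$ we have $v=0$. So for any $i\ge n_1$ with $\theta_i\in D'$, the block average of $f-h$ has norm at most $\Theta/J+Cb\,a(i)$, whatever the outcomes of the tests. With the same order of choices, $\mathrm{Av}(h,D',b,\eta)$ holds at all $i\ge n_1$.

By Lemma III.4, the total probability of not converging to $p$ is at most $C(1+b\,s(n_0))e^{-c/(b\,a(n_0))}$. By (8), this gives the stated bound. ∎

**Corollary IV.4.** *Let $h,H,B,r,K$ be as in Theorem IV.3, and let $a(n)=(n+1)^{-k}$ with $1/2<k\le1$. Let $n^*(\tau)$ be the least index such that, for all $n_0\ge n^*(\tau)$, every recursion with mean field $h$ satisfying (A1)–(A4) and started in $B$ at time $n_0$ converges to $H$ with probability at least $1/2$. Then, as $\tau\to\infty$,*
$$n^*(\tau)\asymp a_r(\tau)^{-1/k}.$$

*Proof.* If $a(n_0)\le c\,a_r(\tau)$, then $\tau a(n_0)\le c\,\tau^{-1/2}$, so the error term in Theorem III.5 tends to zero. For the lower bound, apply Theorem IV.3 at the last index with $a(n_0)\ge Ca_r(\tau)$. ∎

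### C. Comparison with related literature

For $r\ge1$, our examples satisfy all the assumptions of the lock-in theorem of [1]. In particular, a finite chain with a Lipschitz kernel and a unique invariant law has a locally Lipschitz Poisson solution for Lipschitz $f$. So Theorem IV.3 limits every possible improvement of that theorem.

The exponent in [1] has order $1/(C_R^2s(n_0))$, where $C_R$ bounds the Poisson solution. That solution can have size $\tau$. For $a(n)=n^{-k}$, the estimate is thus uninformative in the worst case until $n_0$ has order $\tau^{2/(2k-1)}$. Under (A1)–(A4), the true order is $\tau^{2/k}$ for Lipschitz kernels and $\tau^{3/(2k)}$ for kernels with three bounded derivatives. Our upper bound does assume uniform mixing and Lipschitz continuity of $f(\cdot,y)$, which [1] does not.

Finite-time analyses of iterate-dependent noise use either Poisson regularity constants [10] or comparison with a frozen chain in total variation [8], [9]. The latter gives a bias of order $\tau^2a(n)$. The recent tube estimates of [11] have a sharp polynomial decay exponent, with the mixing constants held fixed. Lower bounds linear in the mixing time are known for exogenous data [12]. We know of no earlier matching bounds for the burn-in with iterate-dependent noise.

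Several ingredients are classical. Freezing the parameter over a block is standard [13], and Lemma III.4 follows the window argument of [2]. The link between Hellinger distance and estimation is Le Cam's [14], and the three rates $\delta_r$ are the known rates for regular and non-regular location families [15], [16]. Lemma III.1 combines a discrete form of Glaeser's inequality [17] with the dyadic argument behind Marchaud's inequality. Related Fisher information bounds for translation families appear in [18].

Square-root gains for a *fixed* perturbation of a chain are known for policy gradients [19] and for certain Monte Carlo samplers [20]. The push-and-compare cycle resembles the dither used in extremum seeking, with the noise doing the probing.

## V. Sample Complexity

Following [1, Sec. VI], we consider stochastic fixed point iteration and ask whether other step sizes can avoid this cost.

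Fix $d,K,r$ and $\alpha\in(0,1)$. Consider all recursions satisfying (A1), (A3) and (A4) for which $h(\theta)=F(\theta)-\theta$. Here $F$ is a Euclidean $\alpha$-contraction with fixed point $\theta^*$, and $\|\theta_0\|,\|\theta^*\|\le1$.

Let $N(\tau,\epsilon,\gamma)$ be the least $N$ for which some deterministic non-increasing sequence in $(0,1]$ achieves
$$P(\|\theta_N-\theta^*\|\le\epsilon)\ge1-\gamma$$
for every recursion in this class. The sequence may depend on $N$ and on all parameters of the class.

**Theorem V.1.** *There are an absolute constant $\epsilon_0>0$ and a constant $K_0(r)$ such that, for fixed $K\ge K_0(r)$ and $\epsilon,\gamma\in(0,\epsilon_0]$,*
$$N(\tau,\epsilon,\gamma)\asymp\begin{cases}\tau^{1+1/r},&0<r<2,\\ \tau^{3/2}\sqrt{\log\tau},&r=2,\\ \tau^{3/2},&2<r\le3,\end{cases}$$
*as $\tau\to\infty$. For $r>2$ the lower bound uses only analytic kernels.*

*Proof.* The o.d.e. satisfies $\|\theta(t)-\theta^*\|\le2e^{-(1-\alpha)t}$. Choose $T\geq 1$ that makes this at most $\epsilon/2$. Apply Lemmas III.2 and III.3 with $\delta=\epsilon/2$, $D=\{\|\theta\|\le4\}$ and constant step size $c\,a_r(\tau)$. For small $c$ the failure probability is at most $\gamma$. So $\lceil T/(c\,a_r(\tau))\rceil$ steps suffice.

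For the lower bound, we use only the first coordinate and take
$$\theta_{n+1}=(1-a(n))\theta_n+a(n)G(Y_n),\qquad\theta_0=1,$$
with $|G|\le1$ and $\Gamma_\theta(G)=0$. Then $\theta^*=0$ and $|\theta_n|\le1$.

Let $m=\lfloor\tau/5000\rfloor$, $\xi=10^{-4}$ and $A=A(1/4,r,1)$. Suppose that

$$10A\,a_r(m)\,N\le\xi.\tag{9}$$

For any step sizes, we find a noise with $E\theta_N^2\ge c_0$, where $c_0>0$ is absolute. This suffices, since $P(|\theta_N|>\epsilon)\ge c_0-\epsilon^2$.

Let $n_1$ be the first $n<N$ with $m\,a(n)\le\xi$, or $N$ if there is none. Put
$$W_n=\prod_{n\le i<N}(1-a(i)),\qquad w_n=a(n)W_{n+1}=W_{n+1}-W_n.$$
For each $n\le N$, we have $\theta_N=W_n\theta_n+\sum_{n\le l<N}w_lG(Y_l)$.

*Case 1: $t(N)-t(n_1)\le15$.* Let $Y_n=G(Y_n)$ be a stationary fair sign, redrawn with probability $1/m$ at each step. Its correlations are non-negative, and at least $1/4$ at lags up to $m$. With $I=[\max(0,n_1-m),n_1)$,
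$$E\theta_N^2\ge W_0^2+\tfrac14\Big(\sum_{n\in I}w_n\Big)^2.$$
We have $W_{n_1}\ge e^{-30}$. If $n_1\ge m$, then $\sum_Iw_n\ge e^{-30}(1-e^{-\xi})$. Otherwise $W_0+\sum_Iw_n=W_{n_1}$. Either way the claim follows.

*Case 2: $t(N)-t(n_1)>15$.* Use the probing chain with $G=\chi+\sigma/20$ and $Y_0\sim\Gamma_{\theta_0}$. This is (7) with $\Theta=1$, and the counter is stationary.

For $n_1\le l<n$, the weights $a(l)\prod_{l<i<n}(1-a(i))$ are products of two monotone sequences. They are at most $a(n_1)$ and have total variation at most $2a(n_1)$. By Abel summation, the terms $\chi(Y_l)$ with $l\ge n_1$ contribute at most $3m\,a(n_1)\le3\xi$ to $\theta_n$ in absolute value. Hence
$$|\theta_n|\le e^{-4}+3\xi+\tfrac1{20}\le\tfrac1{10}\qquad\text{whenever }t(n)\ge t(n_1)+4.$$

Call $n\in[n_1,N)$ *good* if all of the following hold:

1. $n\ge n_1+5m$ and $t(n-5m)\ge t(n_1)+4$;
2. $a(n)\ge a(n-5m)/2$;
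3. $a(n)\ge10A\,a_r(m)$.

Lemma IV.2 applies to any cycle whose last phase contains a good time $n$. So $E\sigma(Y_n)\ge\frac16\cdot\frac12$ for good $n$.

We now bound the weight of the other indices. Those failing condition 1 form an initial segment with $t(n+1)\le t(n_1)+5$. Their weights, together with $W_{n_1}$, sum to at most $e^{-10}$. The remaining indices that fail condition 2 have total weight at most
$$\sum_{n_1+5m\le n<N}\big(a(n-5m)-a(n)\big)\le5\xi.$$
By (9), those failing condition 3 have total weight at most $\xi$.

With $\lambda=e^{-10}+6\xi$, we conclude that
$$E\theta_N\ge\frac{1-\lambda}{240}-\lambda-3\xi>\frac1{400}.\qquad∎$$

*Remark 3.* By Remark 2, $O(\tau)$ iterations suffice when the kernel does not depend on the iterate. A single logistic transition probability therefore costs a factor of order at least $\sqrt\tau$ in the worst case, even for a scalar linear recursion with bounded additive noise.

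## VI. Conclusion

Under (A1)–(A4), the worst-case burn-in for lock-in and the sample complexity of fixed point iteration are governed by one step size, $a_r(\tau)$. Smoothness of the kernel lowers the exponent of the mixing time from $2$ to $3/2$, and no further. The number of states in our examples grows with $\tau$. The corresponding thresholds for a bounded number of states, and for reversible chains, are not determined here.

## Appendix: Proof of Lemma IV.1

Write $\delta=\delta_r(m)$.

*The case $r>2$.* Let $U$ be uniform on $[0,1]$, let $\zeta(x,U)=1\{U\le(1+e^{-x})^{-1}\}$, and let $\Lambda$ be the sample mean. The logistic function is bounded and has a bounded third derivative, so (A4) holds. The difference $\Lambda(Z')-\Lambda(Z)$ has mean at least $cA/\sqrt m$ and variance at most $1/(2m)$. Chebyshev's inequality gives property 3.

*The observations for $r\le2$.* Let $U$ have density $q(u)\propto(u(1-u))^{r-1}$ on $(0,1)$. Let $\psi$ be smooth, non-decreasing, equal to the identity on $[-R,R]$, and constant on each component of $\{|x|\ge R+1\}$. Define $\zeta(x,U)$ by rounding $\psi(x)+U$ down to a multiple of $\delta$.

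For $r\le1$, we have $\|q(\cdot-s)-q\|_1\le C|s|^r$. For $1<r\le2$, $q$ is absolutely continuous on $\mathbb R$ and $\|q'(\cdot-s)-q'\|_1\le C|s|^{r-1}$. For $r=1,2$, these bounds follow from bounded variation. Otherwise, integrate directly within $2|s|$ of the endpoints and use the mean value theorem elsewhere.

Thus $x\mapsto q(\cdot-\psi(x))$ belongs to the class described in Remark 1. Rounding is a linear contraction for $\|\cdot\|_1$, so property 2 holds uniformly in $m$.

*The statistic for $r<2$.* Take $\Lambda$ to be the minimum. Then $\Lambda(Z')\ge x'-\delta$ and $\Lambda(Z)\le x+\min_iU_i$. Since $P(U<s)\ge cs^r$ for $0\le s\le1$, and $m\delta^r=1$, the failure probability is at most
$$P\big(\min_iU_i\ge(A-1)\delta\big)\le e^{-c(A-1)^r}.$$

*The statistic for $r=2$.* Put $\rho=m^{-1/4}$, $\phi(s)=1/\max(s,\rho)$ and $\mu=E\phi(U)$. Define
$$\Lambda(z)=\sup\Big\{\vartheta:\ \frac1m\sum_{i=1}^m\phi(z_i-\vartheta)\le\mu\Big\}.$$
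This statistic is finite, is non-decreasing in each argument, and commutes with translations. For large $m$ and $|s|\le\rho$,
$$E\phi(U+s)^2\le4E\big[\max(U,\rho)^{-2}\big]\le C\log m,$$
$$-\frac{d}{ds}E\phi(U+s)\ge\int_{2\rho}^{1/2}\frac{3u}{(2u)^2}\,du\ge c\log m.$$
Apply Chebyshev's inequality to the empirical mean at $\vartheta=\pm s$. This gives
$$P\big(|\Lambda(U_1,\dots,U_m)|>s\big)\le\frac{C}{ms^2\log m},\qquad0<s\le\rho.$$
Finally,
$$\Lambda(Z)\le x+\Lambda(U_1,\dots,U_m),\qquad \Lambda(Z')\ge x'-\delta+\Lambda(U_1',\dots,U_m').$$
Take $s=(A-1)\delta/3$, which is at most $\rho$ for large $m$. The failure probability is then at most $C/(A-1)^2$. ∎
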